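\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1:}\ }
\newcommand{\done}{\hfill$\Box$}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf On Polynomial Time $L_p$ Depth Classifiers with\\[2mm] an Adaptive Choice of $p$ in Growing Dimension}

\bigskip\bigskip
{\large\bf Abstract}
\end{center}

We construct an affine invariant L$_p$ depth classifier that can be computed in time polynomial in the sample size $n$ and the dimension $d$. It is Bayes risk consistent for all $l_p$-symmetric class densities, with unknown exponents in $[1,\infty]$. No preliminary estimate and no condition on moments, smoothness or support is needed. For unimodal classes with fixed exponents, its excess risk is of order at most $d/\sqrt n$, up to logarithms, plus the error of a univariate kernel density estimate. The order $d/\sqrt n$ cannot be improved over this model, even with unlimited computation. Uniformly over all exponents, the bound holds with $d^{3/2}/\sqrt n$ in place of $d/\sqrt n$.

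\medskip\noindent{\bf Short title}: Polynomial time $L_p$ depth classifiers

\section{Introduction}

A depth function orders the points of $\R^d$ from the centre of a distribution outwards. The depths of an observation with respect to several classes can then be used to classify it (Ghosh and Chaudhuri, 2005; Li, Cuesta-Albertos and Liu, 2012). Bayes risk consistency of such rules is usually proved for elliptic classes; see Ghosh et al.\ (2024) and Zabolotnii (2026) for recent results. Dutta and Ghosh (2016) treated the larger family of $l_p$-symmetric densities
\begin{equation}\label{model}
f(x)=\psi(\|A(x-b)\|_p),
\end{equation}
where $A$ is non-singular. They used the L$_p$ depth $\delta_p(x)=[1+\|A(x-b)\|_p]^{-1}$ with a data driven $p$, and their main result (Theorem 3) is the Bayes risk consistency of the resulting generalized L$_p$ depth classifier.

That theorem keeps $d$ fixed and gives no rate. It requires the true exponents to lie in a given finite set, the densities to be continuous with full support, and the densities of the depths to be regular. Above all, its condition (C1) assumes $\sqrt n$-consistent estimates of $b$ and of $A$ (up to scale). A scatter matrix alone does not provide such an estimate of $A$. For orthogonal $Q$, the matrices $A$ and $QA$ give the same scatter, but for $p\ne2$ they generally give different contours. So one has to find a rotation. This is a non-convex problem in $d(d-1)/2$ variables, and a grid search takes exponential time.

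In this article, we remove these assumptions and solve the search problem in polynomial time. Throughout, $d\ge2$, $p\in[1,\infty]$, and $\psi$ is any measurable function that makes (\ref{model}) a density. We call $f$ unimodal if $\psi$ is non-increasing. A count of parameters suggests that not knowing $(p,A,b)$ should cost about $d/\sqrt n$ in risk. Our contribution is that, for unimodal classes, a polynomial time procedure pays only this price, up to logarithms, at every fixed $p$. This includes the non-smooth cases $p=1,\infty$ and distributions without moments. We lose a further factor, at most $\sqrt d$, only when $p$ is very close to $2$ without being equal to it.

Section 2 deals with the estimation of the depth. Section 3 contains the main result (Theorem 3) and a comparison with earlier work. All proofs are in the Appendix.

\section{Estimation of L$_p$ Depth}

Write $|x|_p=d^{-1/p}\|x\|_p$, which is non-decreasing in $p$, and $S(x)=x/|x|_2$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Let $\Sym$ be the space of symmetric $d\times d$ matrices of trace zero, with the Frobenius inner product, and put $H^\circ=H-(\tr H/d)I$. Sample averages are written $\avg$, and $L=\log n$. The letters $c,C$ denote positive absolute constants that may change from line to line.

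For $\theta=(p,A,b)$, let $B_{p,A}$ be the dilate of $\{x:\|Ax\|_p\le1\}$ of volume one. For $X\sim f$, put
$$R=|A(X-b)|_p,\qquad \Phi(s)=E\min(1,s/R).$$
We measure the error of an estimate $\hat\theta=(\hat p,\hat A,\hat b)$ by
$$\D(\hat\theta)=\vol(B_{p,A}\,\triangle\, B_{\hat p,\hat A})+2\,\Phi\big(d\,|A(\hat b-b)|_p\big).$$
This loss is affine invariant and at most $4$. It controls the change in $f$ when the true contours are replaced by the estimated ones (see Lemma 8).

We construct a list $\Theta_n$ of candidates for $\theta$; the choice among them is made in Section 3. Assume $n\ge12(d+1)$, and split the sample into twelve blocks of size $m=\lfloor n/12\rfloor$. The steps below use the first ten blocks in turn. The same blocks serve for all values of the tuning parameters $a$, $q$ and $\rho$. If a step cannot be carried out, or gives a singular matrix, the candidates that depend on it are omitted.

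Running time refers to the real number model. Arithmetic, comparisons, elementary and gamma functions, and drawing a uniform, normal or gamma variable have unit cost. A symmetric eigenproblem of order $k$ costs $k^3$.

\subsection{Estimation of $b$ and $A$}

\head{Step 0} Express the data in the affine coordinates defined by $d+1$ points of the first block, as in Chakraborty and Chaudhuri (1996). Put $(2,I,0)$ in $\Theta_n$. All candidates are transformed back at the end.

\head{Step 1} From two blocks, form the $m$ differences $X_i-X_i'$. Find a non-singular $M$ with
\begin{equation}\label{tyler}
\big\|\avg S(M(X_i-X_i'))\,S(M(X_i-X_i'))^T-I\big\|\le 1/n .
\end{equation}
This is an approximate form of the symmetrized Tyler estimate (Tyler, 1987; D\"umbgen, 1998). Diakonikolas, Tzamos and Kane (2022, Theorem 1.5) give a randomized algorithm for it that uses a number of operations polynomial in $m$, $d$ and $n$. With high probability, it either finds such an $M$ or finds a proper subspace $W$ containing more than $(m/d)\dim W$ of the points. Almost surely, no such subspace exists here. We run the algorithm $n$ times and keep an output that satisfies (\ref{tyler}).

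\head{Step 2} For a non-singular $N$ and a fresh block, let $l_k$ and $l_k'$ be the sample quantiles of the $k$-th coordinate of $NX_i$, of orders $1/2-L/\sqrt m$ and $1/2+L/\sqrt m$. Define
$$\mathrm{Med}(N)=\big(N^{-1}(l_1,\ldots,l_d)^T,\ \max\nolimits_k(l_k'-l_k)\big).$$
Compute $(\hat b_0,w_0)=\mathrm{Med}(M)$, and add $(2,M,\hat b_0)$ to $\Theta_n$.

\head{Step 3} Transform each observation of three fresh blocks into
$$\hat Y=\frac{M(X-\hat b_0)}{\max\{|M(X-\hat b_0)|_2,\ \sqrt d\,w_0\}} .$$
The denominator removes heavy tails, and it damps the points that are too close to the centre for their direction to be known. The $k$-th of these blocks gives an operator $\hat\K_kH=\avg(\hat Y^TH\hat Y)(\hat Y\hat Y^T)^\circ$ on $\Sym$. For each $a\in\{1/n^2,2/n^2,\ldots,1\}$, define
$$\hat P_k=\frac{\hat\K_k-2a\,\Id}{d-(d+2)a}\qquad(k=1,2,3).$$
Let $\hat\Pi$ be the spectral projection of $\hat P_1$ for the eigenvalues above $1/2$. Below, a top eigenvector is a unit eigenvector for the largest eigenvalue.
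\begin{itemize}
\item[(a)] For each of $n^3$ independent standard Gaussian elements $G$ of $\Sym$, take a top eigenvector $v$ of the matrix $\hat P_2\hat\Pi G$. Accept it if $\|(\Id-\hat\Pi)(vv^T)^\circ\|_F\le0.1$.
\item[(b)] Choose greedily a maximal set of accepted vectors with pairwise $|v^Tv'|\le1/2$.
\item[(c)] Replace each chosen $v$ by a top eigenvector of $\hat P_3(vv^T)^\circ$. If there are exactly $d$ of them, use them as the rows of a matrix $V$.
\end{itemize}
Eigenmatrices of a fourth moment operator were used by Cardoso and Souloumiac (1993). Gaussian rounding as in (a) is a device from tensor decomposition (Ma, Shi and Steurer, 2016; Auddy and Yuan, 2023).

\subsection{Candidates for $p$ and refinement of $A$}

Let ${\cal P}_n$ be the set of $q$ with $1/q\in\{0,1/n,\ldots,1\}$. We carry out the next two steps for each $V$ from Step 3.

\head{Step 4} Put $N=VM$ and $(\hat b_1,w_1)=\mathrm{Med}(N)$. Let $\hat Q$ be an orthogonal matrix nearest to $V$ in Frobenius norm. Add $(q,\hat QM,\hat b_1)$ to $\Theta_n$ for all $q\in{\cal P}_n$.

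\medskip
These candidates suffice for $p\le3$. For large $p$, the contours are more sensitive to errors in $A$. The rows of $N$ have errors of order $\sqrt{d/n}$, and for a cube such errors can produce a loss of order $d^{3/2}/\sqrt n$. A single convex program removes the extra factor $\sqrt d$.

\head{Step 5} Write $\xi=N(X-\hat b_1)$. For each $q\in{\cal P}_n$, let $t$ be the median of $|\xi|_q$ in a fresh block. In another block, retain each point independently with probability $\chi(|\xi|_q/t)$, where $\chi(s)=\min\{1,(2s-1)_+\}$. For each $\rho\in\{1/n,2/n,\ldots,1\}$, let ${\cal B}_\rho$ be the set of $d\times d$ matrices whose rows have Euclidean norm at most $\rho$. Find $\hat F\in{\cal B}_\rho$ that minimizes, to within $1/n$, the convex function
$$\Psi(F)=d\,\avg\Big(\frac{|(I+F)\xi|_q}{|\xi|_q}-1\Big)-\tr F ,$$
where the average is over the retained points. Add $(q,(I+\hat F)N,\hat b_1)$ to $\Theta_n$.

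\medskip
For an absolute constant $c_0$ fixed in the Appendix, define
$$\gamma=\Big|\frac1p-\frac12\Big|,\qquad \varepsilon_n=\frac{d\,(\log n)^{c_0}}{\sqrt n},\qquad
{\cal E}_n(p)=\varepsilon_n+\sqrt d\,\gamma\,{\bf 1}\{\gamma\le\varepsilon_n\}.$$
Thus ${\cal E}_n(p)=\varepsilon_n$ unless $0<\gamma\le\varepsilon_n$, and always ${\cal E}_n(p)\le2\sqrt d\,\varepsilon_n$.

\head{Theorem 1} {\it The list $\Theta_n$ is affine equivariant, and it is computed in at most $n^C$ operations. For every density of the form (\ref{model}),}
$$E\Big[\min_{\hat\theta\in\Theta_n}\D(\hat\theta)\Big]\le C\,{\cal E}_n(p).$$

\section{Classification with L$_p$ Depth}

It is convenient to put the depth on a volume scale. Define
$$T_\theta(x)=\log\vol\{z:\delta_p(z)\ge\delta_p(x)\},$$
which is a decreasing function of $\delta_p(x)$. If $g$ is the density of $T_\theta(X)$, then $f=g(T_\theta)e^{-T_\theta}$ almost everywhere.

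Consider $J$ classes with priors $\pi_j$ and densities $f_j$ of the form (\ref{model}). The $j$-th class has parameter $(p_j,A_j,b_j)$, univariate density $g_j$, and a training sample of size $n_j\ge12(d+1)$. Let $\Delta({\sf d})$ be the misclassification probability of a classifier ${\sf d}$, averaged over the training data and the auxiliary randomness. Let $\Delta_B$ be the Bayes risk.

\subsection{Maximum L$_p$ depth classifier}

Use $n=\min_jn_j$ observations from each class. Every choice of one candidate $\hat\theta_j$ per class gives a rule $x\mapsto\arg\min_jT_{\hat\theta_j}(x)$. This is the maximum L$_p$ depth rule when the matrices are scaled to give unit balls of equal volume. Let ${\sf d}_1$ be a rule of this kind with the fewest errors on the twelfth blocks. Computing it takes at most $n^{CJ}$ operations.

\head{Theorem 2} {\it Suppose that the priors are equal, the $f_j$ are unimodal, and $g_1=\cdots=g_J$. Then}
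$$\Delta({\sf d}_1)-\Delta_B\le\frac CJ\sum_{j=1}^J{\cal E}_n(p_j).$$

The condition on the $g_j$ holds when the classes differ only in location, which is the setting of Theorem 2 of Dutta and Ghosh (2016). The bound does not depend on $\psi$.

\subsection{Generalized L$_p$ depth classifier}

Fix a class. For $\hat\theta\in\Theta_n$ and $h\in\{1/n,2/n,\ldots,1\}$, let $\hat g$ be the Gaussian kernel estimate with bandwidth $h$ based on the values $T_{\hat\theta}(X_i)$ in the eleventh block. This gives a density $\hat g(T_{\hat\theta})e^{-T_{\hat\theta}}$ on $\R^d$. Call these densities $f^{(1)},f^{(2)},\ldots$, and simulate $m$ points from each.

We choose among them by the minimum distance method (Yatracos, 1985; Devroye and Lugosi, 2001). Compare each simulated sample with the twelfth block by the largest absolute difference of relative frequencies over the sets $\{f^{(k)}>f^{(l)}\}$. Let $\hat f$ be a density that minimizes this difference. This selects the exponent, the matrix, the centre and the bandwidth together. The classifier is
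$${\sf d}_2(x)=\arg\max_j\ \pi_j\hat f_j(x).$$

Let ${\cal R}_n(g)$ be the smallest mean $L_1$ error, over the same bandwidths, of the kernel estimate based on $m$ observations from $g$ itself. It is the error of an oracle that knows $(p,A,b)$. Put $\omega(h)=\sup_{|s|\le h}\|g(\cdot+s)-g\|_1$, and
$$\Omega_g(\epsilon)=\begin{cases}\epsilon&\mbox{if $f$ is unimodal},\\ \inf_{0<h\le1}\{\omega(h)+\epsilon/h\}&\mbox{otherwise}.\end{cases}$$

\head{Theorem 3} {\it The classifier ${\sf d}_2$ is affine invariant, and it is trained and evaluated in at most $\sum_jn_j^C$ operations. For all class densities of the form (\ref{model}),
$$\Delta({\sf d}_2)-\Delta_B\le\sum_{j=1}^J\pi_j\,E\|\hat f_j-f_j\|_1\le C\sum_{j=1}^J\pi_j\Big\{\Omega_{g_j}\big({\cal E}_{n_j}(p_j)\big)+{\cal R}_{n_j}(g_j)\Big\}.$$
If the classes are unimodal and $\sigma_j$ is the standard deviation of $g_j$, then}
$$\Delta({\sf d}_2)-\Delta_B\le C\sum_{j=1}^J\pi_j\Big\{{\cal E}_{n_j}(p_j)+\Big(\frac{1+\sigma_j}{n_j}\Big)^{1/3}\Big\}.$$

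\head{Corollary 1} {\it Let $J$ be fixed and $\min_jn_j\to\infty$. Then $\Delta({\sf d}_2)-\Delta_B\to0$ in each of the following cases.

\noindent(i) The dimension and the densities are fixed, with arbitrary $p_j\in[1,\infty]$ and arbitrary $\psi_j$.

\noindent(ii) The exponents $p_j\in[1,\infty]$ are fixed, while $d$, $A_j$, $b_j$ and $\psi_j$ may vary. The classes are unimodal, $\sigma_j=o(n_j)$, and $d^2(\log n_j)^{2c_0}=o(n_j)$.

\noindent(iii) The exponents may vary as well. The classes are unimodal, $\sigma_j=o(n_j)$, and $d^3(\log n_j)^{2c_0}=o(n_j)$.}

\medskip
The standard deviation of $g$ is $d$ times that of $\log R$. It equals $1$ for the uniform distribution on an $l_p$ ball, and it is $O(d)$ for the Cauchy type generator $\psi(r)\propto(1+r^2)^{-(d+1)/2}$. When $\sigma_j=O(d)$, the univariate term is $O(d/\sqrt{n_j})$ for all $n_j\le d^4$. If the priors are replaced by estimates $\hat\pi_j$, the bound increases by at most $\sum_jE|\hat\pi_j-\pi_j|$.

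The following lower bound has a standard proof. It shows that the power $d^2$ in (ii) cannot be lowered.

\head{Proposition 1} {\it Every classifier trained on $n$ observations from each of two equiprobable classes has excess risk at least $c\min(1,d/\sqrt n)$ for some pair of normal distributions on $\R^d$.}

\medskip
We do not know whether a polynomial time method can replace $d^3$ by $d^2$ in (iii). Our method loses there because the eigenvalue gap used in Step 3 vanishes at $p=2$. The results are also theoretical: the degree of the polynomial is large, and we have not tried to optimize it or $c_0$.

\subsection{Comparison with other methods}

Part (i) of Corollary 1 gives, for our classifier, the conclusion of Theorem 3 of Dutta and Ghosh (2016) without their regularity conditions. Local depth classifiers (Paindaveine and Van Bever, 2015) are consistent beyond (\ref{model}), and Kamiya (2017) estimates general star-shaped contours. These results are for fixed $d$. Xu and Samworth (2021) estimate log-concave densities with homothetic contours in growing dimension. When the contour is known up to a positive definite transformation, their squared Hellinger bounds contain $d^3/n$ or its square root. Our loss is weaker than theirs, but we allow an unknown exponent and rotation, do not assume log-concavity, and need only about $d^2$ observations at each fixed $p$.

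The closest algorithms come from independent component analysis (ICA). Parallelepipeds can be learned from uniform samples in polynomial time (Frieze, Jerrum and Kannan, 1996), even with outliers (Jia, Kothari and Vempala, 2023). Anderson, Goyal and Rademacher (2013) reduce learning an affine image of an $l_p$ ball to ICA, using a random rescaling that depends on $p$ and on the uniform radial law. Auddy and Yuan (2023) estimate ICA directions at rate $\sqrt{d/n}$ in polynomial time from about $d^2$ observations. They assume independent sources with more than eight moments and excess kurtosis bounded away from zero. Model (\ref{model}) need not have any of these properties. Moreover, as noted before Step 5, that accuracy alone does not give Theorem 1 for large $p$.

\section*{Appendix: Proofs and Mathematical Details}

We write $u\lesssim v$ or $u=\tO(v)$ when $|u|\le CL^Cv$, where $C$ does not depend on $c_0$. An event holds w.h.p.\ if its probability is at least $1-Ce^{-cL^2}$; polynomially many such events hold together w.h.p. Put $\beta=d/\sqrt n$. In proving Theorem 1, we may assume that $n$ is large and $\varepsilon_n\le1$. We choose $c_0$ last, so large that each of the finitely many bounds $\tO(\beta)$ below is at most $\varepsilon_n/L$. These bounds are then smaller than any given constant.

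We use the matrix Bernstein inequality (Tropp, 2012) in the following form. If $G_1,\ldots,G_m$ are i.i.d.\ symmetric matrices of order at most $n$ with $\|G_i\|\le u$, then w.h.p.
\begin{equation}\label{bern}
\|\avg G_i-EG_1\|\lesssim(\|EG_1^2\|/n)^{1/2}+u/n .
\end{equation}

Each step is analysed conditionally on the preceding ones. Steps 2 to 5 use the data only through $MX$ and are translation equivariant, and our analysis covers every solution of (\ref{tyler}). So, replacing $X$ by $A(X-b)$ and $M$ by $MA^{-1}$, we take $A=I$ and $b=0$ until Theorem 1 is proved.

Let $Z$ have i.i.d.\ coordinates with density proportional to $e^{-|z|^p}$ (uniform on $[-1,1]$ if $p=\infty$). This density is at most $Ce^{-|z|}$, and it is at least $c$ on $[-1,1]$. By polar integration, $U=Z/|Z|_p$ is independent of $|Z|_p$, and we can write $X=RU$ with $R$ independent of $U$ (cf.\ Schechtman and Zinn, 1990). Let $U'$ be an independent copy of $U$. Call a law {\it admissible} if it is a mixture, over $s\in[0,1]$, of the laws of $S(U+sU')$. Both $S(X)$ and $S(X-X')$ have admissible laws.

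For $Y$ with an admissible law, define $\K H=E[(Y^THY)(YY^T)^\circ]$ on $\Sym$, and put $\alpha=EY_1^2Y_2^2$ and $\kappa=EY_1^4-3\alpha$. Let $\Pi$ be the orthogonal projection of $\Sym$ onto its diagonal matrices.

\head{Lemma 1} (i) $E|U|_2^{-1}\le C$, and $P(|v^TU|\le t)\ge c\min(1,t)$ for all unit vectors $v$ and all $t>0$.

\noindent(ii) For an admissible law, $P(|Y_1|>t)\le Ce^{-ct}$, $EYY^T=I$, and
$$\K=2\alpha\,\Id+\kappa\Pi,\qquad\kappa=d-(d+2)\alpha,\qquad\|\K\|\le\min\{C,(1-c)d\}.$$
(iii) For $Y=S(X)$, we have $|\kappa|\ge c\gamma$. Further, for fixed $v\in\R^d$ and $H\in\Sym$, w.h.p.\ $|v^TY|\lesssim\|v\|_2$ and $|Y^THY|\lesssim\|H\|_F$.

\head{Proof of Lemma 1} Outside an event of probability $Ce^{-cd}$, at least $cd$ indices have $Z_i\ge1/2$ and $Z_i'\ge0$, and also $|Z|_p\le2$. The last claim holds because, for finite $p$, $\sum|Z_i|^p$ is gamma with shape $d/p\le d$. Hence
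\begin{equation}\label{small}
P(|Z|_2<c)+P(|U+sU'|_2<c)\le Ce^{-cd}.
\end{equation}
Since $P(|Z|_p\ge c)\ge P(|Z|_1\ge c)\ge c$, independence gives $P(|U_1|>t)\le CP(|Z_1|>ct)\le Ce^{-ct}$.

(i) The first claim follows from (\ref{small}) and $|U|_2\ge d^{-1/2}$. Let $W$ be uniform on $\{|x|_p\le1\}$. The function $G(t)=P(|v^TW|\le t)$ is concave by Brunn's theorem, and $E(v^TW)^2\le EU_1^2\le C$. So $G(t)\ge c\min(1,t)$. As $W/|W|_p$ has the law of $U$,
$$P(|v^TU|\le2t)\ge P(|v^TW|\le t,\ |W|_p\ge1/2)=G(t)-2^{-d}G(2t)\ge G(t)/2 .$$

(ii) The tail bound follows from (\ref{small}), the tail bound for $U_1$, and $|Y_1|\le\sqrt d$. The law of $Y$ is invariant under signed permutations, and $\|Y\|_2^2=d$. This gives $EYY^T=I$, $EY_1^4+(d-1)\alpha=d$, and the formulas for $\K$ and $\kappa$. The eigenvalues of $\K$ are $2\alpha$ and $d(1-\alpha)=EY_1^4-\alpha$. Both are at most $C$, which settles all large $d$. For each remaining $d$, the value of $\alpha$ for $S(U+sU')$ is continuous in $(1/p,s)\in[0,1]^2$. It lies in $(0,1)$, because this law has full support on its sphere. By compactness, $c\le\alpha\le1-c$, and this passes to mixtures.

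(iii) Let $p<\infty$. Let $z,z'$ be independent with density proportional to $e^{-|z|^p-tz^2}$, and put $m_r=E|z|^r$. The identity $\|Z\|_2^{-4}=\int_0^\infty te^{-t\|Z\|_2^2}dt$ gives
$$\kappa=d^2\int_0^\infty t\,\big(Ee^{-tZ_1^2}\big)^d\,(m_4-3m_2^2)\,dt .$$
Integration by parts gives $pm_p+2tm_2=1$ and $pm_{p+2}+2tm_4=3m_2$. Therefore
$$m_4-3m_2^2=p(m_pm_4-m_{p+2}m_2)=-\frac p2E\big[z^2z'^2(z^2-z'^2)(|z|^{p-2}-|z'|^{p-2})\big].$$
The expression in square brackets always has the sign of $p-2$. For $t\le1$, the event $\{1-1/(4p)\le|z|\le1,\ 1/4\le|z'|\le1/2\}$ has probability at least $c/p$. On it, that expression has modulus at least $c\min(1,|p-2|)\ge c\gamma$. Also, $(Ee^{-tZ_1^2})^d\ge c$ for $t\le1/d$, by Jensen's inequality. Integrating over $[0,1/d]$ gives $|\kappa|\ge c\gamma$. The case $p=\infty$ follows by continuity.

The last two bounds are trivial if $d\le L^2$. Otherwise, w.h.p.\ $|Z|_2\ge c$ and $|Z|_\infty\le L^2$. Given the latter event, the $Z_i$ are i.i.d., symmetric and bounded, and $Z^THZ$ has mean zero. The inequalities of Hoeffding and Hanson--Wright (Rudelson and Vershynin, 2013) now bound $v^TZ$ and $Z^THZ$ as required. \done

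\head{Lemma 2} W.h.p., every solution $M$ of (\ref{tyler}) is a positive multiple of $Qe^{H_0/2}$, where $Q$ is orthogonal, $H_0\in\Sym$ and $\|H_0\|\lesssim\sqrt{d/n}$.

\head{Proof of Lemma 2} We use geodesic convexity, as Franks and Moitra (2020) do for elliptic laws. Put $Y_i=S(X_i-X_i')$ and $\hat\Sigma=\avg Y_iY_i^T$, and let $\hat\K$ be the empirical version of their operator $\K$. By (\ref{bern}) and Lemma 1(ii), w.h.p.\ $\|\hat\Sigma-I\|\lesssim\sqrt{d/n}$ and $\|\hat\K-\K\|\lesssim\beta$.

The polar decomposition gives the stated form of $M$, and $e^{H_0/2}$ also satisfies (\ref{tyler}). Let $\phi(t)=d\avg\log(Y_i^Te^{tH_0}Y_i)$. Then $\phi'(0)=\langle\hat\Sigma-I,H_0\rangle$, and (\ref{tyler}) gives $|\phi'(1)|\le\sqrt d\|H_0\|_F/n$. So $\phi'(1)-\phi'(0)\lesssim\beta\|H_0\|_F$.

The second derivative of $\log(Y^Te^{tH_0}Y)$ is the variance of the eigenvalues of $H_0$ under a probability vector. The entries of this vector are at least $e^{-2t\|H_0\|}$ times their values at $t=0$. Hence $\phi''(t)\ge e^{-2t\|H_0\|}\phi''(0)$ for $t\ge0$. By Lemma 1(ii),
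$$\phi''(0)=\langle\hat\Sigma,H_0^2\rangle-\langle H_0,\hat\K H_0\rangle/d\ge c\|H_0\|_F^2 .$$
Thus $\phi'(1)-\phi'(0)\ge c\|H_0\|_F\min(1,\|H_0\|_F)$, and so $\|H_0\|_F\lesssim\beta$.

Now multiply (\ref{tyler}) for $e^{H_0/2}$ by $e^{-H_0/2}$ on the left and on the right. This gives
$$\avg\frac{Y_iY_i^T}{Y_i^Te^{H_0}Y_i/d}=e^{-H_0}+O(1/n).$$
The reciprocal of the denominator is $1-Y_i^TH_0Y_i/d+O(\|H_0\|^2)$. Taking traceless parts, we get, in operator norm,
$$H_0=I-\hat\Sigma+\hat\K H_0/d+O(\|H_0\|^2+1/n).$$
Since $\|\hat\K H_0\|\le C\|H_0\|_F\lesssim\beta$ and $\|H_0\|$ is small, the result follows. \done

\medskip
The later steps are scale equivariant, so we take the multiple in Lemma 2 to be one. Note also that $\Phi(ks)\le k\Phi(s)$ for $k\ge1$.

\head{Lemma 3} Let $N$ be fixed and non-singular, with rows of norm at most $2$. Then $(\hat b,w)=\mathrm{Med}(N)$ satisfies $|N\hat b|_\infty\le w$ and $\Phi(w)\lesssim n^{-1/2}$ w.h.p.

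\head{Proof of Lemma 3} Each coordinate of $NX$ has a continuous symmetric law. By the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ every $[l_k,l_k']$ contains $0$ and has probability at most $4L/\sqrt m$ under that law. This gives the first claim. The longest interval contains $[0,w/2]$ or $[-w/2,0]$. By Lemma 1(i), applied given $R$, its probability is at least $c\Phi(w)$. \done

\medskip
Given $(\hat b_0,w_0)$, Step 3 does not refer to any coordinates. We analyse it in the basis formed by the columns of $Q$, that is, with $M=e^{H_0/2}$. From now on, $Y=S(X)$, and $\K$, $\alpha$ and $\kappa$ refer to this $Y$.

\head{Lemma 4} For $k=1,2,3$ and each fixed $H\in\Sym$, w.h.p.
$$\|\hat\K_k-\K\|\lesssim\beta,\qquad\|(\hat\K_k-\K)H\|\lesssim\sqrt{d/n}\,\|H\|_F .$$
The first norm is that of an operator on $\Sym$, and the second is that of a $d\times d$ matrix.

\head{Proof of Lemma 4} Put $\eta=\|M-I\|\lesssim\sqrt{d/n}$ and $t=\sqrt d\,w_0$. By Lemma 3, $u=M\hat b_0/t$ has $\|u\|_2\le1$. Let $r=|MX|_2$, let $D$ be the denominator of $\hat Y$, and put $\zeta=t/D\le1$. Then $|D-r|\le t$, so
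$$\hat Y=(r/D)\,S(MY)-\zeta u,\qquad|r/D-1|\le\zeta .$$
Also $2D\ge r\ge R|U|_2/2$, which gives $\zeta\le\min(1,t/R)\max(1,4/|U|_2)$. By Lemmas 1(i) and 3, $E\zeta\le C\Phi(t)\lesssim\sqrt{d/n}$.

Let $\|H\|_F\le1$, and put $H_1=(MHM)^\circ$ and $\tau_H=\tr(MHM)$. Then $\|H_1-H\|_F\le3\eta$ and $|\tau_H|\le3\eta\|H\|_*\le1$. We have $|MY|_2=1+O(\eta)$ and $Y^TMHMY=Y^TH_1Y+\tau_H$. Expand $\hat Y^TH\hat Y$, and apply Lemma 1(iii) to $H_1$ and to the vector $MHu$. This shows that w.h.p.
\begin{equation}\label{quad}
\hat Y^TH\hat Y=Y^TH_1Y+\tau_H+\tO(\zeta+\eta)=\tO(1).
\end{equation}
The quadratic forms here are always bounded by $Cd$, so the exceptional event is negligible in expectations. Multiply (\ref{quad}) by its analogue for $H'\in\Sym$ with $\|H'\|_F\le1$, and use $EY^TH_1Y=0$ and $\|\K\|\le C$. We obtain
$$|\langle H',(E\hat\K_k-\K)H\rangle|\lesssim\sqrt{d/n}+(d/n)\|H\|_*\|H'\|_* .$$
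Both nuclear norms are at most $\sqrt d$, so $\|E\hat\K_k-\K\|\lesssim\beta$. For $H'=(vv^T)^\circ$ with $v$ a unit vector, $\|H'\|_*\le2$. Since $d\le\sqrt n$, this gives $\|(E\hat\K_k-\K)H\|\lesssim\sqrt{d/n}$.

It remains to bound the sampling errors. The summands of $\hat\K_k$ are positive operators of norm at most $d^2$, and their mean has norm at most $C$. So (\ref{bern}) gives the first claim. For the second, discard the summands $(\hat Y^TH\hat Y)\hat Y\hat Y^T$ that violate the last bound in (\ref{quad}); w.h.p.\ there are none. The others have norm $\tO(d)$. Their second moment has norm $\tO(d)$ too, because $\|E\hat Y\hat Y^T\|\le C$. Apply (\ref{bern}) and take traceless parts. \done

\head{Lemma 5} Let $\gamma>\varepsilon_n$ and $|a-\alpha|\le n^{-2}$. W.h.p., Step 3 returns a matrix $V$ whose rows are within $\tO(\gamma^{-1}\sqrt{d/n})$ of the rows of a signed permutation matrix.

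\head{Proof of Lemma 5} By Lemmas 1 and 4, there is $\lambda\lesssim\beta/\gamma$ such that w.h.p.
$$\|\hat P_1-\Pi\|\le\lambda,\qquad\|(\hat P_k-\Pi)H\|\le\lambda\|H\|_F/\sqrt d\quad(k=2,3)$$
for all the matrices $H$ to which Step 3 applies $\hat P_k$. Here we use that these matrices are independent of $\hat P_k$. By the choice of $c_0$, $\lambda\le1/L$. So $\hat\Pi$ has rank $d-1$, and $\|\hat\Pi-\Pi\|\le2\lambda$.

Fix a coordinate vector $e_i$, and let $D_i$ be $\hat\Pi(e_ie_i^T)^\circ$ scaled to Frobenius norm one. Its $i$-th diagonal entry exceeds all its other diagonal entries by at least $0.9$. Write $\hat\Pi G=zD_i+G'$, where $z$ is standard normal and independent of $G'$. With probability at least $1/2$,
$$\max\nolimits_j|G'_{jj}|\le\sqrt{2\log(8d)}\quad\mbox{and}\quad\|G'\|_F\le2\sqrt d .$$
Let $s=(2\sqrt{2\log(8d)}+1)/0.9$. Then $P(s\le z\le s+1)\ge cd^{-5}\ge cn^{-5/2}$. So w.h.p.\ both events occur in one of the $n^3$ trials. In that trial, $\|\hat\Pi G\|_F\le C\sqrt d$, and the diagonal matrix $\Pi\hat\Pi G$ has top eigenvector $e_i$ with eigenvalue gap at least $1$. By the Davis--Kahan theorem, $v$ is within $C\lambda$ of $\pm e_i$, and hence it is accepted.

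Conversely, an accepted $v$ satisfies $1-\sum_jv_j^4=\|(\Id-\Pi)(vv^T)^\circ\|_F^2\le0.02$. So it has a dominant coordinate, with $v_i^2\ge0.98$. Two such vectors satisfy $|v^Tv'|>1/2$ exactly when they have the same dominant coordinate. Therefore (b) chooses one vector for each $i$. For that vector, $\Pi(vv^T)^\circ$ has top eigenvector $e_i$ with gap at least $0.96$. So (c) returns a vector within $C\lambda/\sqrt d$ of $\pm e_i$. \done

\medskip
Let $\nu_{p,N}(u)\propto|Nu|_p^{-d}$ be the density, on the Euclidean unit sphere, of the direction of $N^{-1}Z$. It equals $1/d$ times the $d$-th power of the radial function of $B_{p,N}$. Hence
\begin{equation}\label{ang}
\vol(B_{p,N}\triangle B_{q,N'})=\|\nu_{p,N}-\nu_{q,N'}\|_1,\qquad
\frac{\nu_{q,N}(u)}{\nu_{q,I}(u)}=|\det N|\,\frac{|u|_q^d}{|Nu|_q^d}.
\end{equation}
The distance in (\ref{ang}) does not change if $N$ and $N'$ are multiplied on the right by the same non-singular matrix. Since $|\log(|x|_q/|x|_p)|\le|1/p-1/q|\log d$, we also have
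\begin{equation}\label{grid}
\nu_{q,N}/\nu_{p,N}=1+\tO(d/n)\quad\mbox{if }|1/p-1/q|\le1/n .
\end{equation}

\head{Lemma 6} Let $1\le p\le3$ and $H\in\Sym$, and let $Q$ be orthogonal with $\|Q-I\|_F\le1$. Then
$$\|\nu_{p,I}-\nu_{2,I}\|_1\le C\sqrt d\,\gamma,\qquad
\|\nu_{p,Qe^{H/2}}-\nu_{p,I}\|_1\le C\|H\|_F+C\gamma\|Q-I\|_F .$$

\head{Proof of Lemma 6} Passing to directions does not increase $L_1$ distances, so it suffices to compare the laws of $N^{-1}Z$. The score for the exponent is a sum of $d$ i.i.d.\ centred variables, with variance bounded on $[1,3]$. Integrating between $2$ and $p$ gives the first bound.

Let $\phi(z)=p\,\mathrm{sgn}(z)|z|^{p-1}$, so that $E\phi(Z_1)Z_1=1$. Along a path $t\mapsto e^{tF}N$, the derivative of the density has $L_1$ norm
$$E\Big|\tr F-\sum_{i,j}F_{ij}\phi(Z_i)Z_j\Big|\le C\|F\|_F,$$
because terms with different sets $\{i,j\}$ are uncorrelated. If $F$ is antisymmetric, we may replace $\phi(z)$ by $\phi(z)-2z$. Since $E(\phi(Z_1)-2Z_1)^2\le C\gamma^2$, the bound then improves to $C\gamma\|F\|_F$. Now use $F=H/2$, followed by the antisymmetric matrix $F=\log Q$, for which $\|F\|_F\le2\|Q-I\|_F$. \done

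\head{Lemma 7} Let $p>3$ and $|1/q-1/p|\le1/n$. Suppose that $N-I\in{\cal B}_\eta$, where $\sqrt{d/n}\le\eta\lesssim\sqrt{d/n}$, that $2\eta\le\rho\le3\eta$, and that $\Phi(|\hat b_1|_p)\lesssim n^{-1/2}$. Then w.h.p.\ Step 5 gives $\|\nu_{q,(I+\hat F)N}-\nu_{q,I}\|_1\lesssim\beta$.

\head{Proof of Lemma 7} We show that $\hat F$ nearly maximizes the likelihood of the retained directions, and that this likelihood is nearly correctly specified. For $F\in{\cal B}_{3\eta}$ and $r\ge2$,
\begin{equation}\label{rows}
|Fx|_r\le|Fx|_\infty\le3\eta\sqrt d\,|x|_2\lesssim\beta|x|_r .
\end{equation}
In particular, $|Nx|_q=(1+\tO(\beta))|x|_p$. Also, $F_0=N^{-1}-I=(I-N)N^{-1}$ lies in ${\cal B}_\rho$. Write $\nu_F=\nu_{q,I+F}$.

{\it The law of the retained directions.} Put $\mu=|\hat b_1|_p$. W.h.p., $1/3\le P(|\xi|_q\le t)\le2/3$. Since $|\xi|_q\le t$ implies $R\le2t+\mu$, we get $\Phi(\mu)\ge\mu/(6t+3\mu)$. Hence $\mu/t\lesssim n^{-1/2}$. The probability of retaining a point is therefore $0$ if $R\le t/4$, and it is $\chi(R/t)+\tO(\beta)$ otherwise.

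Use polar coordinates $x=\hat b_1+su$ with $|u|_p=1$. Lebesgue measure is then a constant times the product of $s^{d-1}ds$ and the law of $U$. For fixed $u$, the function $r(s)=|\hat b_1+su|_p$ is convex, with $|r(s)-s|\le\mu$ and, almost everywhere,
$$1\ge r'(s)\ge\{r(s)-r(0)\}/s\ge1-2\mu/s .$$
So $s^{d-1}ds=(1+O(d\mu/t))\,r^{d-1}dr$ on the half-line where $r>t/4$. The density $f$ depends only on $r$. Integrating over $s$, we find that the retained part of the law of $u$ has density $E\chi(R/t)+\tO(\beta)$ with respect to the law of $U$, uniformly in $u$. Its total mass is at least $1/3$.

Hence w.h.p.\ $m'\ge m/4$ points are retained. Given which points they are, the vectors $Y_i'=S(X_i-\hat b_1)$ are i.i.d., with density $1+\tO(\beta)\le2$ with respect to the law of $Y$. By (\ref{grid}), the directions of the retained $\xi_i$ have a density $\tilde\nu$ with
\begin{equation}\label{spec}
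\tilde\nu=(1+\tO(\beta))\,\nu_{F_0}\quad\mbox{uniformly on the sphere.}
\end{equation}

{\it The likelihood is nearly convex.} We claim that w.h.p.
\begin{equation}\label{unif}
\sup_{F\in{\cal B}_1}\avg|FY_i'|_\infty^2\lesssim1 .
\end{equation}
By Lemma 1(ii), we may replace $Y'_i$ by $Y_i''=Y_i'{\bf 1}\{|Y_i'|_\infty\le L^2\}$. Fix $F\in{\cal B}_1$. Given the moduli of the coordinates of $Y$, each coordinate of $FY$ is a Rademacher sum with variance at most $|Y|_\infty^2$. It follows that $E\exp\{|FY_i''|_\infty^2/(4L^4)\}\le2\sqrt2\,d$. By Markov's inequality, $\avg|FY_i''|^2_\infty\le4L^4(1+\log(3d))$ with probability at least $1-e^{-m'}$. The set ${\cal B}_1$ is the unit ball of a norm, and in that norm it has a $1/2$-net of size at most $5^{d^2}\le e^{m'/2}$. Since $(\avg|FY_i''|_\infty^2)^{1/2}$ is a seminorm in $F$, a union bound over the net gives (\ref{unif}).

By (\ref{ang}), the average negative log-likelihood of the retained directions is, up to a term free of $F$,
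$$\ell(F)=d\,\avg\log\frac{|(I+F)\xi|_q}{|\xi|_q}-\log\det(I+F).$$
Let $F\in{\cal B}_\rho$. By (\ref{rows}), the ratio in this formula is within $1/2$ of $1$. It is also within $|F\xi|_\infty/|\xi|_2\le2|FNY'|_\infty$ of $1$, and $FN\in{\cal B}_{2\rho}$. Further, $\|F\|_F^2\le d\rho^2\le1/4$. Expanding both logarithms and using (\ref{unif}), we get
$$|\ell(F)-\Psi(F)|\le4d\avg|FNY'|_\infty^2+\|F\|_F^2\lesssim d\rho^2\lesssim\beta^2$$
uniformly on ${\cal B}_\rho$. Therefore $\ell(\hat F)\le\ell(F_0)+\tO(\beta^2)$.

{\it From likelihood to distance.} We use the usual affinity argument (cf.\ Wong and Shen, 1995). Let $h(F)=\|\sqrt{\nu_F}-\sqrt{\nu_{F_0}}\|_2$. By (\ref{spec}) and the Cauchy--Schwarz inequality,
$$\int\tilde\nu\sqrt{\nu_F/\nu_{F_0}}=1-\frac{h(F)^2}2+\int(\tilde\nu-\nu_{F_0})\Big(\sqrt{\nu_F/\nu_{F_0}}-1\Big)\le1-\frac{h(F)^2}2+\tO(\beta)h(F).$$
Take a net of ${\cal B}_\rho$ with at most $(3n^2)^{d^2}$ points that approximates every row to within $n^{-2}$. By Markov's inequality and a union bound, w.h.p.\ every $F$ in the net satisfies
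$$\{\ell(F_0)-\ell(F)\}/2\le-h(F)^2/2+\tO(\beta)h(F)+\tO(\beta^2).$$
Moving $\hat F$ to the net changes $\log\nu_{\hat F}$ uniformly by $O(d^{3/2}/n^2)=O(1/n)$. Hence $h(\hat F)\lesssim\beta$. Finally,
$\|\nu_{q,(I+\hat F)N}-\nu_{q,I}\|_1=\|\nu_{\hat F}-\nu_{F_0}\|_1\le2h(\hat F)$. \done

\head{Proof of Theorem 1} The coordinates of Step 0 are affine invariant. So the list is equivariant for each value of the auxiliary random numbers. All grids have polynomial size. The function $\Psi$ is $2d^{3/2}$-Lipschitz in Frobenius norm, and projection on ${\cal B}_\rho$ is explicit. The projected subgradient method therefore reaches accuracy $1/n$ in polynomially many steps. The remaining work consists of Step 1, sorting and linear algebra.

Since $\D\le4$, it is enough to find w.h.p.\ one candidate with $\D\le C{\cal E}_n(p)$.

Suppose first that $\gamma\le\varepsilon_n$. We may assume $\sqrt d\,\gamma\le1/6$, so that $p\le3$. Consider $(2,M,\hat b_0)$. By Lemmas 2 and 6,
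$$\|\nu_{2,M}-\nu_{p,I}\|_1\le\|\nu_{2,M}-\nu_{2,I}\|_1+\|\nu_{2,I}-\nu_{p,I}\|_1\le\tO(\beta)+C\sqrt d\,\gamma .$$
By Lemma 3, $|\hat b_0|_p\le d^\gamma|\hat b_0|_2\le Cw_0$, and so $\Phi(d|\hat b_0|_p)\lesssim\beta$. The claim follows from (\ref{ang}).

Now suppose that $\gamma>\varepsilon_n$. Take $a$ as in Lemma 5, and $q\in{\cal P}_n$ with $|1/q-1/p|\le1/n$. The model is invariant under signed permutations, so we may relabel the coordinates to make the one in Lemma 5 the identity. Then $N-I\in{\cal B}_\eta$, with $\sqrt{d/n}\le\eta\lesssim\gamma^{-1}\sqrt{d/n}$ and $\eta\sqrt d\le1/2$. Hence $|Nx|_\infty\ge|x|_\infty/2$, and Lemma 3 gives $|\hat b_1|_p\le2w_1$. So $\Phi(|\hat b_1|_p)\lesssim n^{-1/2}$, and the second term of $\D$ is $\tO(\beta)$.

If $p\le3$, note that $\|\hat Q-I\|_F\le2\|V-I\|_F\lesssim\beta/\gamma$, which is at most $1$. The factor $\gamma$ in Lemma 6 cancels this $1/\gamma$. Together with (\ref{grid}), this gives $\D(q,\hat QM,\hat b_1)\lesssim\beta$. If $p>3$, then $\gamma>1/6$, and Lemma 7 applies with some $\rho$ in the grid. Together with (\ref{grid}), it gives $\D(q,(I+\hat F)N,\hat b_1)\lesssim\beta$. \done

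\head{Lemma 8} For any $\hat\theta$, the density $f^*=g(T_{\hat\theta})e^{-T_{\hat\theta}}$ satisfies $\|f-f^*\|_1\le2\omega(h)+3\D(\hat\theta)/h$ for all $0<h\le1$. If $f$ is unimodal, then $\|f-f^*\|_1\le\D(\hat\theta)$.

\head{Proof of Lemma 8} Let $u_t$ and $\hat u_t$ be the uniform densities on $\{T_\theta\le t\}$ and $\{T_{\hat\theta}\le t\}$. Let $r(t)$ be the value of $|A(x-b)|_p$ when $T_\theta(x)=t$. In any norm, two unit balls whose centres are at distance $s<1$ contain a common ball of radius $1-s$. Hence
$$\|u_t-\hat u_t\|_1\le D(t):=\vol(B_{p,A}\triangle B_{\hat p,\hat A})+2\min\{1,d|A(\hat b-b)|_p/r(t)\}.$$
The function $D$ is non-increasing, and $\int Dg=\D(\hat\theta)$.

If $f$ is unimodal, then $f=\int u_t\,\Lambda(dt)$ and $f^*=\int\hat u_t\,\Lambda(dt)$ for a probability measure $\Lambda$. Since $T_\theta\le t$ under $u_t$, $\Lambda$ is stochastically larger than $g$. So $\|f-f^*\|_1\le\int D\,d\Lambda\le\D(\hat\theta)$.

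In general, put $f_h=\int g(t)(e^hu_{t+h}-u_t)(e^h-1)^{-1}dt$, and define $f_h^*$ in the same way from $\hat u_t$. These densities arise from $f$ and $f^*$ by convolving $g$ with a density on $[0,h]$. Thus $\|f-f_h\|_1=\|f^*-f^*_h\|_1\le\omega(h)$. Also,
$\|f_h-f_h^*\|_1\le(e^h+1)(e^h-1)^{-1}\D(\hat\theta)\le3\D(\hat\theta)/h$. \done

\medskip
We shall use the following elementary bound. For any densities $f_j^*$, a rule that maximizes $\pi_jf_j^*$ has excess risk at most
\begin{equation}\label{plug}
\sum\nolimits_j\pi_j\|f_j^*-f_j\|_1 .
\end{equation}
Indeed, if it picks class $k$ at a point where the Bayes rule picks $j\neq k$, then $\pi_jf_j-\pi_kf_k\le\pi_j|f_j-f_j^*|+\pi_k|f_k-f_k^*|$ at that point.

\head{Proof of Theorem 2} Let $\hat\theta_j$ minimize $\D$ in the list of the $j$-th class. Since $g(t)e^{-t}$ is non-increasing and common to all classes, the rule $\arg\min_jT_{\hat\theta_j}$ maximizes the densities $f_j^*$ of Lemma 8. By (\ref{plug}), Lemma 8 and Theorem 1, its mean excess risk obeys the stated bound. We choose among at most $n^{CJ}$ rules using $Jm$ independent observations. By Hoeffding's inequality, this adds at most $C\sqrt{L/n}\le C\varepsilon_n$. \done

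\head{Proof of Theorem 3} An affine map of the data shifts every $T_{\hat\theta}$ by the logarithm of its absolute determinant, so ${\sf d}_2$ is invariant. There are at most $n^C$ candidate densities per class. Each can be simulated by drawing a value of $T_{\hat\theta}$ from $\hat g$ and an independent vector $U$ with exponent $\hat p$. This proves the claim on running time. The first inequality is (\ref{plug}).

Fix a class. Let $\hat\theta$ minimize $\D$ over $\Theta_n$, and let $h$ attain ${\cal R}_n(g)$. Under $f^*$, the variable $T_{\hat\theta}$ has density $g$. Couple each observation of the eleventh block with one from $f^*$, so that they differ with probability $\|f-f^*\|_1/2$. The two kernel estimates then differ by at most $\|f-f^*\|_1$ in mean $L_1$ norm. By Lemma 8 and Theorem 1,
$$E\min_k\|f^{(k)}-f\|_1\le{\cal R}_n(g)+2E\|f-f^*\|_1\le{\cal R}_n(g)+C\,\Omega_g({\cal E}_n(p)).$$

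Let $\zeta$ be the largest error of any relative frequency used in the selection. By Hoeffding's inequality, $E\zeta\le C\sqrt{L/n}$. The selection criterion for $f^{(k)}$ is at most $\|f^{(k)}-f\|_1/2+2\zeta$, and that for $\hat f$ is no larger. Evaluating both on $\{\hat f>f^{(k)}\}$ gives $\|\hat f-f^{(k)}\|_1\le2\|f^{(k)}-f\|_1+12\zeta$. So $\|\hat f-f\|_1\le3\min_k\|f^{(k)}-f\|_1+12\zeta$. Since $\Omega_g(\epsilon)\ge\epsilon$, the general bound follows.

If $f$ is unimodal, then $g(t)\ge e^{-s}g(t+s)$ for $s\ge0$, and so $\omega(h)\le2h$. The mean $g_h$ of the oracle kernel estimate thus satisfies $\|g_h-g\|_1\le Ch$. Its variance at $t$ is at most $g_h(t)/(mh)$. If $g$ has mean $t_0$ and standard deviation $\sigma$, the Cauchy--Schwarz inequality with weight $1+(t-t_0)^2/(1+\sigma)^2$ gives $\int\sqrt{g_h}\le C\sqrt{1+\sigma}$. Hence
$${\cal R}_n(g)\le C\min_h\Big\{h+\Big(\frac{1+\sigma}{nh}\Big)^{1/2}\Big\}.$$
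Choosing $h$ near $\{(1+\sigma)/n\}^{1/3}$ gives the last bound; it is trivial if this number exceeds $1$. \done

\head{Proof of Corollary 1} For every density $g$, we have ${\cal R}_n(g)\to0$, since kernel estimates are $L_1$ consistent whenever $h\to0$ and $nh\to\infty$ (Devroye, 1983). Also $\omega(h)\to0$ as $h\to0$, so $\Omega_g(\epsilon)\to0$ as $\epsilon\to0$. This proves (i). In (ii), $\varepsilon_{n_j}\to0$, so eventually ${\cal E}_{n_j}(p_j)=\varepsilon_{n_j}$. In (iii), use ${\cal E}_n(p)\le2\sqrt d\,\varepsilon_n$. \done

\head{Proof of Proposition 1} Let $W_{ij}$ ($i<j$) be independent random signs, and put $G(x)=\sum_{i<j}W_{ij}x_ix_j$. Let $\varphi$ be the standard normal density, and let $\tau=c_1\min(n^{-1/2},d^{-1})$. Take the normal densities $f_\pm\propto\varphi e^{\pm\tau G}$. Their second derivatives in $\tau$ have $L_1$ norm at most $2\,\mathrm{Var}(G)\le Cd^2$. So a rule $s:\R^d\to\{-1,1\}$ has risk
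$$\frac12-\frac\tau2\sum_{i<j}W_{ij}s_{ij}+O(\tau^2d^2),\qquad s_{ij}=\int s(x)x_ix_j\varphi(x)\,dx .$$
For $s=\mathrm{sgn}\,G$, the sum equals $\int|G|\varphi\ge cd$, by comparison of the second and fourth moments of $G$. For any $s$, Bessel's inequality gives $\sum s_{ij}^2\le1$. Changing one sign changes the law of the training sample by $O(n\tau^2)$ in Kullback--Leibler divergence. By Pinsker's inequality, $E\{E(W_{ij}\mid\mbox{data})^2\}\le Cn\tau^2$. For a trained rule, the sum therefore has mean at most $Cd\sqrt n\,\tau$. The mean excess risk is at least $\tau d(c-Cc_1)$, and it remains to take $c_1$ small. \done

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Anderson, J., Goyal, N. and Rademacher, L. (2013). Efficient learning of simplices. {\it Proc. COLT}. arXiv:1211.2227.

Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

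Cardoso, J.-F. and Souloumiac, A. (1993). Blind beamforming for non-Gaussian signals. {\it IEE Proc. F} {\bf 140}.

Chakraborty, B. and Chaudhuri, P. (1996). On a transformation and re-transformation technique for constructing an affine equivariant multivariate median. {\it Proc. Amer. Math. Soc.} {\bf 124}.

Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. {\it Ann. Statist.} {\bf 11}.

Devroye, L. and Lugosi, G. (2001). {\it Combinatorial Methods in Density Estimation}. Springer.

Diakonikolas, I., Tzamos, C. and Kane, D. M. (2022). A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. arXiv:2212.03008.

D\"umbgen, L. (1998). On Tyler's M-functional of scatter in high dimension. {\it Ann. Inst. Statist. Math.} {\bf 50}.

Dutta, S. and Ghosh, A. K. (2016). On affine invariant $L_p$ depth classifiers based on an adaptive choice of $p$. arXiv:1611.05668.

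Franks, C. and Moitra, A. (2020). Rigorous guarantees for Tyler's M-estimator via quantum expansion. arXiv:2002.00071.

Frieze, A., Jerrum, M. and Kannan, R. (1996). Learning linear transformations. {\it Proc. FOCS}.

Ghosh, A., Ghosh, A. K., SahaRay, R. and Sarkar, S. (2024). Classification using global and local Mahalanobis distances. arXiv:2402.08283.

Ghosh, A. K. and Chaudhuri, P. (2005). On maximum depth and related classifiers. {\it Scand. J. Statist.} {\bf 32}.

Jia, H., Kothari, P. K. and Vempala, S. S. (2023). Beyond moments: robustly learning affine transformations with asymptotically optimal error. arXiv:2302.12289.

Kamiya, H. (2017). Estimation of the shape of the density contours of star-shaped distributions. arXiv:1701.05994.

Li, J., Cuesta-Albertos, J. A. and Liu, R. Y. (2012). DD-classifier: nonparametric classification procedure based on DD-plot. {\it J. Amer. Statist. Assoc.} {\bf 107}.

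Ma, T., Shi, J. and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. {\it Proc. FOCS}.

Paindaveine, D. and Van Bever, G. (2015). Nonparametrically consistent depth-based classifiers. {\it Bernoulli} {\bf 21}.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. {\it Electron. Commun. Probab.} {\bf 18}.

Schechtman, G. and Zinn, J. (1990). On the volume of the intersection of two $L_p^n$ balls. {\it Proc. Amer. Math. Soc.} {\bf 110}.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} {\bf 12}.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. {\it Ann. Statist.} {\bf 15}.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. {\it Ann. Statist.} {\bf 23}.

Xu, M. and Samworth, R. J. (2021). High-dimensional nonparametric density estimation via symmetry and shape constraints. {\it Ann. Statist.} {\bf 49}. arXiv:1903.06092.

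Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\it Ann. Statist.} {\bf 13}.

Zabolotnii, S. (2026). Closed-form fractional radial links for elliptical Mahalanobis discriminant analysis. arXiv:2607.06089.
\par}

\end{document}
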